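# The Limits of Checking: Exact Computational Thresholds for Wildly Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In *wildly unsupervised domain adaptation* (WUDA), a classifier is learned from noisy source labels and unlabeled target data. Its theory, due to Liu et al., says that noise effects vanish if an algorithm can *check* the data, that is, retain source labels and target pseudo labels that are almost all correct. We determine exactly how well polynomial-time algorithms can check when the true classifier is a halfspace and each label is flipped with an instance-dependent probability of at most $\eta<1/2$. Statistically, the noise can be removed entirely. Computationally, it cannot. Let $\lambda=\eta/(1-\eta)$. On the source, selection can reach noise rate $\lambda^2/(1+\lambda^2)$ and relabeling can reach $\lambda/2$, and we give the whole curve between them. On a target with density ratio at most $W$, the best error is $\min\{1/2,W\lambda\}$, and checking pseudo labels does not improve it. Thus an efficient method can be guaranteed to beat guessing if and only if $\eta<1/(2W+1)$. With $m$ labels per example, $\lambda$ is replaced in the target error by $T_m(\lambda^{-1/2})^{-2}$, where $T_m$ is the Chebyshev polynomial. The upper bounds are unconditional. The matching lower bounds hold for all polynomial-time algorithms, assuming subexponential hardness of continuous learning with errors.

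**Index Terms**—label noise, sample selection, transfer learning, computational learning theory

## 1 Introduction

Domain adaptation transfers a classifier from a labeled source domain to a target domain. Liu et al. [1] introduced WUDA, in which the source labels are noisy and the target has no labels. Their method, *Butterfly*, discards suspicious examples in both domains.

The analysis in [1] rests on two numbers. The first, $\rho^s_{01}$, is the probability that a retained source label is wrong. The second, $\rho^t_{01}$, is the same probability for a retained target pseudo label. The noise terms in their risk bound disappear when both numbers tend to zero. This convergence is assumed in their generalization bound and examined experimentally. Whether any efficient procedure can guarantee it is left open.

We answer this question in the simplest setting that includes instance-dependent noise. The true classifier is a halfspace, and at every point a label is wrong with probability at most $\eta<1/2$. Here empirical risk minimization drives both numbers to zero with polynomially many examples [2], so the only obstacle is computation. Table 1 shows the exact size of this obstacle.

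**Table 1.** The smallest noise rate that polynomial-time algorithms can guarantee, with $\lambda=\eta/(1-\eta)$. The numerical entries in the last row are for $W=1$.

| Task | Exact limit | $\eta=20\%$ | $\eta=45\%$ |
|---|---|---|---|
| Select source labels | $\lambda^2/(1+\lambda^2)$ | 5.9% | 40.1% |
| Relabel all source data | $\lambda/2$ | 12.5% | 40.9% |
| Pseudo-label target data, with or without selection | $\min\{1/2,W\lambda\}$ | 25% | 50% |

The first row says that efficient selection can *square the odds* of a wrong label. This is what one would get by asking a second annotator and keeping the examples on which the two agree. No number of networks, epochs or selection rounds can guarantee more. The last row says that noise and shift multiply: when $W=50$, a noise bound of $1\%$ already rules out any efficient guarantee better than guessing.

We also determine what additional annotators buy. With $m$ labels per example, the limit on the target is $\min\{1/2,W\lambda_m\}$, where $\lambda_m\sim4(\eta/4)^m$ as $\eta\to0$. Majority voting only reduces the noise to order $\eta^{\lceil m/2\rceil}$.

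The lower bounds come from one construction, which encodes a bit in a feature vector. No efficient algorithm can read the bit. A halfspace reads it on almost all vectors, and on the remaining vectors it is statistically hidden. The upper bounds come from calibrating a Chebyshev statistic of the labels, followed by a randomized selection rule.

## 2 Literature Review

Three lines of work are closest to ours: guarantees for sample selection, algorithms for bounded noise, and computational lower bounds.

Co-teaching [3] selects examples with small loss. Guarantees for selection have been proved under distributional assumptions [4], or given a predictor close to the noisy posterior or its optimal classifier [5], [6], [7]. For arbitrary covariate shift with bounded noise, Goldwasser et al. [8] first relabel the source with an empirical risk minimizer. These works do not determine what selection can achieve in polynomial time on arbitrary distributions.

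Halfspaces are efficiently learnable under a constant flip rate [9]. Under bounded instance-dependent noise, also called *Massart noise*, Diakonikolas, Gouleakis and Tzamos [10] obtained disagreement $\eta+\epsilon$ with the *noisy* labels. Diakonikolas, Kane and Tzamos [11] made the sample size independent of the bit length of the data.

Diakonikolas and Kane [12] gave a statistical query (SQ) lower bound for Massart halfspaces. Nasser and Tiegel [13] showed that noisy-label error $\eta$ is optimal in the SQ model. For general algorithms, Diakonikolas, Kane, Manurangsi and Ren [14] proved a lower bound of $\Omega(\eta)$ under subexponential hardness of learning with errors (LWE). Their unspecified constant is not enough for Table 1. SQ lower bounds are also known for multiclass transition matrices [15].

## 3 Preliminary

This section fixes the notation, the noise model and the two external ingredients of the proofs.

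### 3.1 Notations

- Labels are $\pm1$. Features lie in $\mathbb Z^d$ and have at most $d$ bits per entry, which can always be arranged by padding.
- Both domains are labeled by one unknown halfspace $f$, and $Y=f(X)$.
- The source marginal $P_s$ and target marginal $P_t$ are arbitrary, subject to $P_t\le WP_s$.
- The rational numbers $\eta\in(0,1/2)$ and $W\ge1$ and the integer $m\ge1$ are known constants.
- $T_m$ is the Chebyshev polynomial, defined by $T_m(\cos\phi)=\cos m\phi$. We put
$$\lambda=\frac{\eta}{1-\eta},\qquad \lambda_m=\frac1{T_m(\lambda^{-1/2})^2}\in(0,1),\qquad\text{so that }\lambda_1=\lambda .$$
- An algorithm is *efficient* if its sample sizes and running time are polynomial in $d$. It may be randomized.

### 3.2 Generating label noise

Given a source point $X$, a flip rate $R\in[0,\eta]$ is drawn from an arbitrary law depending on $X$. Then $m$ annotators independently report $Y$, each flipping it with probability $R$. Their reports form $Z\in\{\pm1\}^m$. A law on $\{\pm1\}^m$ is *$y$-admissible* if it arises in this way from the true label $y$.

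For $m=1$ this is Massart noise. It is the mixture of correct and incorrect data in [1, Section 3.3], with the incorrect share capped at $\eta$ at every point.

### 3.3 External ingredients

For a unit vector $s\in\mathbb R^n$, a *continuous LWE* (CLWE) sample is a pair $(\xi,z)$ with
$$\xi\sim N(0,I_n),\qquad z=\sqrt n\,\langle s,\xi\rangle+e \bmod 1,\qquad e\sim N(0,\beta^2),\quad\beta=n^{-5}.$$
In a *null* sample, $z$ is uniform modulo $1$ and independent of $\xi$.

**Assumption 1.** For uniformly random $s$, every algorithm with running time $2^{n^{0.6}}$ has advantage $o(1)$ in distinguishing an oracle for CLWE samples from an oracle for null samples.

Bruna, Regev, Song and Tang [16] introduced CLWE and gave a quantum reduction to it from worst-case lattice problems with polynomial approximation factors. Gupte, Vafa and Vaikuntanathan [17] related it to ordinary LWE. Any exponent above $1/2$ would serve in place of $0.6$.

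**Fact 1** (Forster decomposition [11]). Given a finite set $U\subset\mathbb Z^D\setminus\{0\}$, one can find in polynomial time a subspace $V$ and an invertible linear map $A:V\to V$ with the following properties. The set $U'=U\cap V$ has at least $|U|/D$ points. The unit vectors $\bar x=Ax/\|Ax\|$ satisfy $\mathbb E_{x\in U'}\langle g,\bar x\rangle^2\ge1/(2D)$ for every unit vector $g\in V$.

Repeated points are allowed, since positive integer rescalings make them distinct without changing $\bar x$.

## 4 Efficient Checking in WUDA

We first define checking, and then state its limits in the two domains.

**Problem 1** (Checking). An algorithm receives i.i.d. source examples $(X_i,Z_i)$ and i.i.d. unlabeled target points. For each example it outputs $\hat Y_i\in\{+1,-1,\bot\}$, where $\bot$ means "discard". In either domain, with $I$ a uniformly random index, its *retention* is $\Pr[\hat Y_I\ne\bot]$ and its *impurity* is $\Pr[\hat Y_I=-Y_I\mid\hat Y_I\neq\bot]$. A pair $(r,\rho)$ is *achievable* in that domain if some efficient algorithm has retention at least $r$ and impurity at most $\rho$ on every instance.

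**Remark 1.** An algorithm *selects* if it only keeps or discards the given source labels. The two impurities are then $\rho^s_{01}$ and $\rho^t_{01}$ of [1]. Problem 1 also allows relabeling. On the target, impurity at retention $1$ is the classification error.

### 4.1 The limit on the source

**Theorem 1.** Let $m=1$ and $r\in(0,1]$, and put
$$\rho_\eta(r)=\max\left\{\frac{\lambda^2}{1+\lambda^2},\ \frac12-\frac{1-\lambda}{2r}\right\}.$$

(a) For every $\epsilon>0$, the pair $(r-\epsilon,\rho_\eta(r)+\epsilon)$ is achievable on the source. Selection suffices when $r\le r_0:=1-\eta+\lambda\eta$.

(b) Under Assumption 1, no pair $(r,\rho)$ with $\rho<\rho_\eta(r)$ is achievable on the source, even when $P_t=P_s$.

The two terms in the maximum are equal at $r_0$. Therefore, discarding more than a fraction $\eta(1-\lambda)$ of the source gains nothing in the worst case.

### 4.2 The limit on the target

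**Theorem 2.** Let $m\ge1$ and $\rho^*=\min\{1/2,W\lambda_m\}$.

(a) For every $\epsilon>0$, the pair $(1,\rho^*+\epsilon)$ is achievable on the target.

(b) Under Assumption 1, no pair $(r,\rho)$ with $r>0$ and $\rho<\rho^*$ is achievable on the target.

(c) If the algorithm can also evaluate the importance weight $P_t(x)/P_s(x)$, then (a) and (b) hold with $\rho^*=\min\{1/2,\lambda_m\}$.

The algorithms in both theorems are also polynomial in $1/\epsilon$ and $W$. Taking $m=1$ gives the threshold in the abstract.

**Corollary 1.** Under Assumption 1, with one label per example, an efficient algorithm can guarantee target error bounded away from $1/2$ if and only if $\eta<1/(2W+1)$.

**Remark 2.** Even without shift, the threshold for recovering the *true* labels is $1/3$. This is consistent with [10]. A classifier can disagree with only a fraction $\eta$ of the noisy labels while being wrong on a fraction $\lambda$ of the true ones.

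## 5 Why Checking Cannot Eliminate Noise

This section proves the lower bounds. The complete proof of Lemma 1 is in the Appendix. All $o(1)$ terms are for $n\to\infty$ and are uniform in $s$.

### 5.1 Hiding a bit from efficient algorithms

**Lemma 1.** For every large $n$ there is a dimension $d$ with $n\le d\le2^{O(\sqrt n\log^2n)}$ for which the following holds. For every unit vector $s\in\mathbb R^n$ there are distributions $D^s_{+1},D^s_{-1}$ on features, a halfspace $f_s$ and a set $H_s$ such that:

1. For $X\sim D^s_b$, almost surely $f_s(X)=b$ if $X\notin H_s$, and $f_s(X)=-1$ if $X\in H_s$.
2. $D^s_b(H_s)=o(1)$ for both values of $b$.
3. $D^s_{+1}(x)=(1+o(1))D^s_{-1}(x)$ uniformly over $x\in H_s$.
4. A $\mathrm{poly}(d)$-time sampler, which does not know $s$, takes $b$ and a sample oracle and outputs $X$. With the CLWE oracle, the law of $X$ is within total variation distance $2^{-\Omega(n)}$ of $D^s_b$. With the null oracle, it does not depend on $b$.

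*Proof (sketch).* Wait for a sample whose phase $z$ is very close to $b\delta$, for a tiny $\delta$, and reveal only the direction of $\xi$. Then $\sqrt n\langle s,\xi\rangle$ is close to $k+b\delta$ for an integer $k$. If $k=0$, the sign of the inner product is $b$. If $k\ne0$, uncertainty about $\|\xi\|$ swamps the shift $b\delta$. The first case has probability of order $1/\sqrt n$, so $\sqrt n\ln n$ repetitions almost always contain it. A polynomial whose degree is twice the number of repetitions extracts the sign. ∎

The next lemma says that, on suitable instances, the features are useless to every efficient algorithm.

**Lemma 2.** Fix a joint law of $(B,Z)$ on $\{\pm1\}\times\{\pm1\}^m$, with $0<\pi:=\Pr[B=1]<1$, and let $\Lambda_b$ be the law of $Z$ given $B=b$. Fix also a random bit $B'$ with $\Pr[B'=b]\le W\Pr[B=b]$ for both $b$. Suppose that

- each $\Lambda_b$ is $b$-admissible;
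- $\pi'\Lambda_{+1}+(1-\pi')\Lambda_{-1}$ is $(-1)$-admissible for all $\pi'$ in a neighborhood of $\pi$.

Let $c:\{\pm1\}\times\{\pm1,\bot\}\to[-1,1]$ be a cost. Under Assumption 1, for every efficient algorithm there are instances, for $n\to\infty$, on which
$$\mathbb E\,c(Y_I,\hat Y_I)\ge\mathbb E\Big[\min_a\mathbb E[c(B,a)\mid Z]\Big]-o(1)\quad\text{on the source.}\tag{1}$$
Likewise, there are instances on which
$$\mathbb E\,c(Y_I,\hat Y_I)\ge\min_a\mathbb E\,c(B',a)-o(1)\quad\text{on the target.}\tag{2}$$
If $B'$ has the law of $B$, these instances have $P_t=P_s$.

*Proof.* Fix $s$. Generate a source example by drawing $(B,Z)$ and then $X\sim D^s_B$. Generate a target point by drawing $B'$ and then $X\sim D^s_{B'}$. The true classifier is $f_s$.

This is a valid instance. The condition on $B'$ gives $P_t\le WP_s$. At $x\notin H_s$ we have $B=f_s(x)$, so $Z$ has the admissible law $\Lambda_{f_s(x)}$. At $x\in H_s$, property 3 gives $\Pr[B=1\mid X=x]=\pi+o(1)$. For large $n$, the law of $Z$ there is therefore admissible for $-1=f_s(x)$.

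Now build a distinguisher. It draws all the variables $B_i,Z_i,B'_j$ itself and obtains the features from the sampler. It runs the algorithm, chooses a random source index $I$, and accepts with probability $(1+c(B_I,\hat Y_I))/2$. Its running time is $\mathrm{poly}(d)\le2^{n^{0.6}}$.

With the null oracle, the features are independent of all bits and labels. Given everything the algorithm sees, $B_i$ therefore has its conditional law given $Z_i$. Hence $\mathbb E\,c(B_I,\hat Y_I)$ is at least the main term in (1).

By Assumption 1, this expectation changes by $o(1)$ with the CLWE oracle and a random $s$. Replacing the sampler by the distributions $D^s_b$ changes it by $\mathrm{poly}(d)2^{-\Omega(n)}=o(1)$. Replacing $B_I$ by $Y_I$ changes it by $o(1)$, by properties 1 and 2. Thus (1) holds on average over $s$, and so for some $s$. The same argument with a target index gives (2). ∎

### 5.2 The source lower bound

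*Proof of Theorem 1(b).* Suppose that $(r,\rho)$ is achievable. Fix a rational $\eta'\in(0,\eta)$, and let $\lambda'=\eta'/(1-\eta')$. For $0<v\le\eta'$, give $(B,Z)$ the following law.

| | $Z=+1$ | $Z=-1$ |
|---|---|---|
| $B=+1$ | $v$ | $\lambda'v$ |
| $B=-1$ | $\eta'-v$ | $1-\eta'-\lambda'v$ |

Given $B=+1$, the odds of a flip are $\lambda'$. Given $B=-1$, they are at most $\lambda'$, because
$$\eta'-v\le\eta'-\lambda'^2v=\lambda'(1-\eta'-\lambda'v).$$
Also $\Pr[Z=1]=\eta'<\eta$. Thus Lemma 2 applies, with $B'$ distributed as $B$.

First take $v=\eta'/(1+\lambda'^2)$. For both values of $Z$,
$$\Pr[B\ne Z\mid Z]=\rho':=\frac{\lambda'^2}{1+\lambda'^2}<\frac12 .$$
For the cost $c(y,a)=\mathbf 1[a=-y]-\rho'\mathbf 1[a\ne\bot]$, the main term in (1) is zero. If $\rho<\rho'$, the algorithm has expected cost at most $-r(\rho'-\rho)$ on every instance, a contradiction. Hence $\rho\ge\rho'$.

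Next take $v=\eta'/2$. Then $\Pr[B\ne Z\mid Z=1]=1/2$ and $\Pr[B\ne Z\mid Z=-1]=\lambda'^2/2$. For the cost $c(y,a)=\mathbf 1[a=-y]-\frac12\mathbf 1[a\ne\bot]$, the main term in (1) is
$$-\tfrac12(1-\eta')(1-\lambda'^2)=-\tfrac12(1-\lambda').$$
If $\rho<1/2$, the algorithm has expected cost at most $-r(1/2-\rho)$. Hence $\rho\ge1/2-(1-\lambda')/(2r)$, which also holds trivially if $\rho\ge1/2$. Letting $\eta'\uparrow\eta$ completes the proof. ∎

**Remark 3.** In the first instance, the overall noise rate is itself $\rho'+o(1)$. On average over $s$, no efficient algorithm finds a constant fraction of the data that is noticeably cleaner than the whole.

### 5.3 The target lower bound

Both bounds for the target use the polynomial
$$q(\theta)=\lambda_m\,T_m\big(\sqrt{\theta/\eta}\big)^2 .$$
It has degree $m$ in $\theta$, since $T_m^2$ is even. Moreover,
$$0\le q\le\lambda_m\ \text{ on }[0,\eta],\qquad q(1-\eta)=1,\qquad q\ge1\ \text{ on }[1-\eta,1].\tag{3}$$

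*Proof of Theorem 2(b).* Let $\theta_j=\eta\cos^2\frac{j\pi}{2m}$ for $j=0,\dots,m$. These nodes decrease from $\eta$ to $0$. We have $q(\theta_j)=\lambda_m$ for even $j$ and $q(\theta_j)=0$ for odd $j$. For every polynomial $G$ of degree at most $m$, Lagrange interpolation gives
$$G(1-\eta)=\sum_j\ell_jG(\theta_j),\qquad\ell_j=\prod_{i\ne j}\frac{1-\eta-\theta_i}{\theta_j-\theta_i},$$
and $\ell_j$ has sign $(-1)^j$. Taking $G=q$ shows that $\sum_{j\text{ even}}\ell_j=1/\lambda_m$. Taking $G=1$ then shows that $\sum_{j\text{ odd}}|\ell_j|=1/\lambda_m-1$.

Let $\nu_{\rm e}$ and $\nu_{\rm o}$ be the probability measures on the even and odd nodes with weights proportional to $|\ell_j|$. The identity above says that
$$\lambda_m\delta_{1-\eta}+(1-\lambda_m)\nu_{\rm o}\quad\text{and}\quad\nu_{\rm e}\quad\text{have the same first }m\text{ moments.}\tag{4}$$

Given $B=+1$, put $\theta=1-\eta$. Given $B=-1$, draw $\theta\sim\nu_{\rm o}$. Let the entries of $Z$ equal $+1$ independently with probability $\theta$. Each $\Lambda_b$ is then $b$-admissible.

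The law of $Z$ depends only on the first $m$ moments of $\theta$. By (4), for every $p'\le\lambda_m$, the law $p'\Lambda_{+1}+(1-p')\Lambda_{-1}$ is also obtained by drawing
$$\theta\sim\frac{p'}{\lambda_m}\nu_{\rm e}+\Big(1-\frac{p'}{\lambda_m}\Big)\nu_{\rm o}.$$
This measure is supported on $[0,\eta]$, so that law is $(-1)$-admissible.

Choose a rational $p$ with $0<p<\min\{\lambda_m,1/2\}$. Set $\Pr[B=1]=p$ and $\Pr[B'=1]=p_t:=\min\{Wp,1/2\}$. Lemma 2 applies. For the cost $c(y,a)=\mathbf 1[a=-y]-p_t\mathbf 1[a\ne\bot]$, the main term in (2) is zero. As before, achievability of $(r,\rho)$ with $r>0$ forces $\rho\ge p_t$. Finally, $p_t\to\rho^*$ as $p\uparrow\min\{\lambda_m,1/2\}$. ∎

## 6 How to Reach the Limits

We first construct a predictor on a finite pool. We then turn it into a source checker and a target classifier.

### 6.1 A calibrated predictor

For $y\in\{\pm1\}$, let $\vartheta_y$ be the probability, given $(X,R)$, that one annotator disagrees with $y$. Define $\mu_y(x)=\mathbb E[q(\vartheta_y)\mid X=x]$. By (3),
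$$0\le\mu_y(x)\le\lambda_m\ \text{ if }y=f(x),\qquad\mu_y(x)\ge1\ \text{ if }y\ne f(x).\tag{5}$$
The labels of $x$ give an unbiased estimate of $\mu_y(x)$. In $q(\vartheta_y)$, replace each power $\vartheta_y^j$ by the indicator that the first $j$ annotators all disagree with $y$. Let $C=C(\eta,m)\ge1$ bound the absolute values of these estimates. We abbreviate the subscripts $\pm1$ to $\pm$.

**Lemma 3.** For every $\epsilon\in(0,1)$ there are $M=\mathrm{poly}(d,1/\epsilon)$ and an algorithm with the following guarantee. It takes any pool $x_1,\dots,x_N$ with $N\ge8CM^2/\epsilon$ and runs in time $\mathrm{poly}(N,d)$. It reads labels only at $M$ independent uniformly random indices, drawn in advance. It outputs $h_1,\dots,h_N\in\{\pm1\}$ such that
$$\mathbb E\,\frac1N\sum_i\mu_{h_i}(x_i)\le\lambda_m+\epsilon .$$

*Proof.* Append a coordinate $1$ to each point, and let $D=d+1$. Since the pool is finite, some linear function is nonzero on all of it and has sign $f$ there. Put
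$$\sigma=\frac{\epsilon(1-\lambda_m)}4,\quad\kappa=\frac{\sigma}{16CD},\quad J=\Big(\frac C\kappa+1\Big)^2,\quad\alpha=\frac{\epsilon}{4CJ},\quad\tau=\frac{\alpha\sigma}{16CD^3}.$$

> **Algorithm 1.** Maintain a prediction $p(i)=(p_-(i),p_+(i))\in[0,C]^2$ of $\mu(x_i)$, initially zero. Repeat the following steps.
>
> 1. **Partition** the pool into at most $J$ cells, according to the square of side $\kappa$ in a fixed grid that contains $p(i)$. A cell is *heavy* if it has at least $\alpha N$ points.
> 2. **Form tests.** Apply Fact 1 to each heavy cell $U$. The tests of $U$ are $\mathbf 1_U$ and the coordinates of $\bar x\,\mathbf 1_{U'}$.
> 3. **Estimate**, to accuracy $\tau/4$ and from new random indices, the quantity $\Delta=\frac1N\sum_it(i)(\mu_y(x_i)-p_y(i))$ for every test $t$ and both $y$.
> 4. **Update.** If some estimate has $|\hat\Delta|>3\tau/4$, replace that $p_y$ by $p_y+\hat\Delta t$, clipped to $[0,C]$. Otherwise stop.
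>
> **Output**, on a cell whose square has lower corner $(c_-,c_+)$, a label $y$ minimizing $c_y$.

*Termination.* Suppose that all estimates are accurate. The potential $\frac1N\sum_i\|\mu(x_i)-p(i)\|^2$ is initially at most $2C^2$. Since $|t|\le1$ and clipping cannot increase it, each update lowers it by at least
$$2\Delta\hat\Delta-\hat\Delta^2=\Delta^2-(\Delta-\hat\Delta)^2\ge\tau^2/8 .$$
Thus $16C^2/\tau^2+1$ rounds suffice. We impose this cap.

*Sampling.* If every read returned fresh labels, Hoeffding's inequality would give a total of $M=\mathrm{poly}(d,1/\epsilon)$ reads, independent of $N$, for which all estimates are accurate except with probability $\epsilon/(8C)$. The real process differs only if an index repeats, which has probability at most $M^2/N\le\epsilon/(8C)$. Failures therefore add at most $\epsilon/4$ to the claimed expectation. Otherwise, the algorithm stops with $|\Delta|\le\tau$ for every test.

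*Heavy cells.* We claim that each heavy cell then has $\min\{c_-,c_+\}\le\lambda_m+\epsilon/4$. Suppose not, and define the affine function
$$F(a_-,a_+)=(c_+-\lambda_m)(a_--\lambda_m)-(c_--\lambda_m)(a_+-\lambda_m).$$
By (5), $F(\mu(x))\ge\sigma$ when $f(x)=1$, and $F(\mu(x))\le-\sigma$ when $f(x)=-1$. There is a unit vector $g\in V$ such that $\langle g,\bar x\rangle$ has sign $f(x)$ on $U'$. By Fact 1,
$$\mathbb E_{U'}\big[\langle g,\bar x\rangle F(\mu)\big]\ge\sigma\,\mathbb E_{U'}|\langle g,\bar x\rangle|\ge\sigma\,\mathbb E_{U'}\langle g,\bar x\rangle^2\ge\frac{\sigma}{2D}.$$
On the other hand, $F(c_-,c_+)=0$, so $|F(p)|\le2C\kappa$ on the cell. The bounds $|\Delta|\le\tau$, $|U'|\ge\alpha N/D$ and $\|g\|_1\le\sqrt D$ then give
$$\mathbb E_{U'}\big[\langle g,\bar x\rangle F(\mu)\big]\le2C\kappa+2C\sqrt D\,\frac{D\tau}{\alpha}\le\frac\sigma{4D}.$$
This contradiction proves the claim.

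*Conclusion.* On a heavy cell with output $y$, the test $\mathbf 1_U$ gives
$$\mathbb E_U\,\mu_y\le c_y+\kappa+\tau/\alpha\le\lambda_m+\epsilon/2.$$
The other cells contribute at most $CJ\alpha=\epsilon/4$. Adding the contribution of failures proves the lemma. ∎

### 6.2 The optimal source checker

*Proof of Theorem 1(a).* Run Lemma 3 on the source with accuracy $\epsilon'$. Discard the examples at the $M$ sampled indices, which form a fraction at most $\epsilon'$. Given the pool, these indices and the predictions, every other label still has its original conditional law.

Let $w_i$ be the probability that a fresh label of $x_i$ disagrees with $h_i$. For $m=1$ we have $q(\theta)=\theta/(1-\eta)$, so Lemma 3 gives $\mathbb E\,w_I\le\eta+\epsilon'$. Fix $t\in[0,(1-\lambda)/2]$, and treat each remaining example as follows.

> **Algorithm 2.** If $Z_i=h_i$, keep $Z_i$. Otherwise, keep $Z_i$ with probability $\lambda+t$, replace it by $h_i$ with probability $t$, and discard the example with the remaining probability.

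The example is retained with probability $1-(1-\lambda-2t)w_i$. If $h_i$ is correct, a wrong label is output with probability $(\lambda+t)w_i$. If $h_i$ is wrong, then $w_i\ge1-\eta$, so $1-w_i\le\lambda w_i$. A wrong label is then output with probability $(1-w_i)+tw_i\le(\lambda+t)w_i$. Averaging gives
$$\Pr[\hat Y_I\ne\bot]\ge r_0+2t\eta-2\epsilon',\qquad\Pr[\hat Y_I=-Y_I]\le(\lambda+t)\eta+\epsilon'.$$

For $r\le r_0$, take $t=0$. The algorithm only selects, and its impurity bound tends to $\lambda\eta/r_0=\lambda^2/(1+\lambda^2)$ as $\epsilon'\to0$.

For $r>r_0$, take $t=(r-r_0)/(2\eta)$, which lies in the allowed range. Since $\eta(1+\lambda)=\lambda$, we have $(\lambda+t)\eta=(r-1+\lambda)/2$. The impurity bound thus tends to $1/2-(1-\lambda)/(2r)$. In both cases, taking $\epsilon'$ to be a small multiple of $\epsilon$ completes the proof. ∎

**Remark 4.** The optimal selector keeps a fraction $\lambda$ of the examples that contradict its predictor. Discarding them all can be much worse. Suppose that the positive class has mass $\lambda$ and flip rate $\eta$, and that the negative class is noiseless. The predictor $h\equiv-1$ disagrees with a fraction $\eta$ of the labels, yet the labels that agree with it have impurity $\lambda^2$. At $\eta=45\%$ this is $66.9\%$, against $40.1\%$ for Algorithm 2.

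### 6.3 The optimal target classifier

*Proof of Theorem 2(a).* If $W\lambda_m\ge1/2$, guess at random. Otherwise, classify a point $x$ as follows. Insert it at a uniformly random position $I$ among $N-1$ source examples, run Lemma 3 with accuracy $\epsilon'=\min\{\epsilon,1\}/(2W)$, and output $h_I$. If $I$ is among the sampled indices, output $+1$ instead. This happens with probability at most $M/N\le\epsilon'$.

Let $\varphi(x)$ be the probability of a mistake. If $x\sim P_s$, the pool is i.i.d. and independent of $I$. By (5), $\mathbf 1[h_I\ne f(x)]\le\mu_{h_I}(x)$. Hence $\mathbb E_{P_s}\varphi\le\lambda_m+2\epsilon'$, and so $\mathbb E_{P_t}\varphi\le W\lambda_m+\epsilon$. ∎

*Proof of Theorem 2(c).* Accept each source example with probability $P_t(X)/(WP_s(X))$. The acceptance rate is $1/W$. Accepted examples have marginal $P_t$ and admissible labels, so part (a) applies to them with $W=1$. For the lower bound, use part (b) with $W=1$. Every weight then equals $1$ and carries no information. ∎

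## 7 Comparison to Related Works

**Relations to Butterfly.** Under Assumption 1, no efficient algorithm can guarantee the hypothesis $\rho^s_{01},\rho^t_{01}\to0$ of [1] for bounded instance-dependent noise. This holds for any architecture, and for any model class that contains halfspaces. It is a worst-case statement and does not conflict with the experiments of [1].

Our results also make precise their preference for one-step methods over relabeling followed by adaptation. For small $\eta$, selection leaves noise of about $\eta^2$, while relabeling leaves about $\eta/2$. With importance weights, using the target during denoising reduces the error from $W\lambda_m$ to $\lambda_m$, as long as $W\lambda_m\le1/2$. Without the weights, the source-only classifier of Section 6.3 is already optimal.

**Relations to Massart lower bounds.** Hiding labels on a small set and lifting a polynomial classifier to a halfspace are ideas from [12], [13]. Blurring LWE samples by an unknown scale appears in [14], and clearing the denominator of a rational function follows [18]. The new step in Lemma 1 is to encode the bit by a shift much smaller than the blur, and then to repeat the encoding. This gives a pointwise likelihood ratio of $1+o(1)$, which exact constants require.

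As a by-product, apply (2) with $m=1$, $Z=B$, the zero-one cost, and $\Pr[B=1]=\Pr[B'=1]$ just below $\eta$. Under Assumption 1, no efficient learner guarantees noisy-label error $\eta-\epsilon$, even when the optimal error is $o(1)$. This extends the sharp constant of [13] from SQ algorithms to all efficient algorithms.

**Relations to Massart algorithms.** For $m=1$, Lemma 3 is a finite-pool form of the guarantee in [10], [11]. Its loop follows noise-tolerant boosting [19] and multicalibration [20]. The duality between (3) and (4) is classical moment theory [21]. To our knowledge, the optimal checker, the optimal use of several annotators and the exact limits in Theorems 1 and 2 are new.

## 8 Conclusions

Under Assumption 1, this paper determines how much bounded instance-dependent noise efficient algorithms can remove in WUDA with halfspaces. Selection squares the odds of a wrong source label. The target error is $\min\{1/2,W\lambda_m\}$, whether or not pseudo labels are checked. The lower bounds also apply to problems with more classes, but our matching algorithms are for two classes. The exact multiclass limits remain open.

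## Appendix: Proof of Lemma 1

Put $\delta=n^{-4}$ and $L=\lceil\sqrt n\ln n\rceil$. Recall that $\beta=n^{-5}$.

**Step 1: One block.** Given $b$, draw oracle samples $(\xi,z)$ until $z$ is within $\beta$ of $b\delta$ modulo $1$, and output $u=\xi/\|\xi\|$. After $n^7$ failures, output a fixed unit vector. With the null oracle, the law of the output does not depend on $b$.

Consider the CLWE oracle. At a total variation cost of $2^{-\Omega(n)}$, replace the law of $e$ by its conditional law given $|e|\le\beta\sqrt n$. The function $\psi(v)=\Pr[|v+e|\le\beta]$ is then even, has integral $2\beta$, and vanishes for $|v|>\delta/2$.

Let $t=\sqrt n\langle s,\xi\rangle$, which has law $N(0,n)$. Given $\xi$, the acceptance probability is
$$\sum_{k\in\mathbb Z}\psi(t-k-b\delta),$$
and at most one term is nonzero. Thus an accepted sample has a well-defined index $k$. The density of $t$ modulo $1$ is uniformly $1+o(1)$, so the overall acceptance probability is $P_{\rm acc}=2\beta(1+o(1))$. By symmetry it is the same for both $b$. In particular, the sampler gives up with probability $2^{-\Omega(n)}$.

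Write $c=n\langle s,u\rangle$ and $\varrho=\|\xi\|$, so that $t=\varrho c/\sqrt n$. Before acceptance, $u$ is uniform on the sphere and independent of $\varrho$, which has density $\chi(\varrho)\propto\varrho^{n-1}e^{-\varrho^2/2}\mathbf 1[\varrho>0]$. After acceptance, the pair $(u,k)$ therefore has density $S_{k,b}(u)/P_{\rm acc}$ with respect to uniform measure times counting measure, where
$$S_{k,b}(u)=\mathbb E_\varrho\,\psi\Big(\frac{\varrho c}{\sqrt n}-k-b\delta\Big)=\frac{\sqrt n}{|c|}\int\psi(v)\,\chi\Big(\frac{\sqrt n\,(k+v+b\delta)}{c}\Big)\,dv.\tag{6}$$

**Step 2: Open and closed blocks.** Call $(u,k)$

- *open* if $k=0$ and $\delta/4\le|c|\le3\delta$;
- *closed* if $1\le|k|\le n$ and $|c|\ge1/4$.

An accepted sample has $\delta/2\le|t|\le3\delta/2$ if $k=0$, and $|t|\ge1/2$ otherwise. It is therefore open or closed whenever $\sqrt n/2\le\varrho\le2\sqrt n$ and $|t|\le n-1$. These two conditions fail with Gaussian probability $2^{-\Omega(n)}$. The same bound holds after acceptance, because $P_{\rm acc}\ge\beta$.

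Let $\Gamma_b$ be the law of $u$ conditioned on being open or closed. It is within $2^{-\Omega(n)}$ of the law of the sampler's block. The symmetry $(u,k,b)\mapsto(-u,-k,-b)$ shows that the conditioning event has the same probability for both $b$. Under $\Gamma_b$, the value of $|c|$ determines whether the block is open or closed.

In an open block, $|t-b\delta|\le\delta/2$, so $c$ has sign $b$. The density of $t$ near zero is $(1+o(1))/\sqrt{2\pi n}$. Hence, for large $n$,
$$\Gamma_b(\text{open})=\frac{2\beta(1+o(1))}{P_{\rm acc}\sqrt{2\pi n}}\ge\frac1{3\sqrt n}.\tag{7}$$

For closed blocks, compare (6) for the two values of $b$. If $k$ and $c$ have opposite signs, both integrals vanish. Otherwise, for $|v|\le\delta/2$, the two arguments $\varrho_\pm=\sqrt n(k+v\pm\delta)/c$ are positive and satisfy
$$\Big|\ln\frac{\varrho_+}{\varrho_-}\Big|\le4\delta,\qquad|\varrho_+^2-\varrho_-^2|=\frac{4n\delta|k+v|}{c^2}\le128n^2\delta .$$
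It follows that
$$|\ln\chi(\varrho_+)-\ln\chi(\varrho_-)|\le4n\delta+64n^2\delta\le68/n^2.$$
Integrating over $v$ and summing over $1\le|k|\le n$ gives
$$e^{-68/n^2}\le\frac{d\Gamma_{+1}}{d\Gamma_{-1}}(u)\le e^{68/n^2}\qquad\text{for closed }u.\tag{8}$$

**Step 3: The features.** Draw $L$ independent blocks $u_1,\dots,u_L$ with the same $b$. Round them coordinatewise to $\bar u_j=\lfloor n^7u_j\rfloor\in\mathbb Z^n$. Let $X$ list all monomials of degree at most $2L$ in these $nL$ integers. Its dimension satisfies
$$n\le d\le(nL+1)^{2L}=2^{O(\sqrt n\log^2n)},$$
and each entry has $O(L\log n)\le d$ bits. Let $D^s_b$ be the law of $X$ when the blocks have law $\Gamma_b$. Property 4 follows from Steps 1 and 2.

Put $\bar c_j=n^{-6}\langle s,\bar u_j\rangle$, which is a function of $X$. It differs from $c_j=n\langle s,u_j\rangle$ by at most $n^{-5.5}=o(\delta)$. Thus an open block has $0<b\bar c_j\le4\delta$, and a closed block has $|\bar c_j|\ge1/5$.

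Let $H_s$ be the set of feature vectors with $|\bar c_j|\ge1/5$ for all $j$. Then $X\in H_s$ exactly when every block is closed. By (7),
$$D^s_b(H_s)\le\Big(1-\frac1{3\sqrt n}\Big)^L\le n^{-1/3},$$
which is property 2. By (8), the two product densities have ratio $e^{O(L/n^2)}=1+o(1)$ when every block is closed. Integrating over the preimage of any $x\in H_s$ gives property 3.

**Step 4: The halfspace.** Define
$$G=\Big(\sum_{j=1}^L\frac1{\bar c_j}-n^2\Big)\prod_{j=1}^L\bar c_j^{\,2}.$$
This is a polynomial of degree at most $2L$ in the rounded blocks, and hence a linear function of $X$. Let $f_s$ be its sign. The product is positive on the support of each $D^s_b$.

If all blocks are closed, or if $b=-1$, then $\sum_j1/\bar c_j\le5L<n^2$, so $f_s(X)=-1$. If $b=+1$ and some block is open, then $\sum_j1/\bar c_j\ge1/(4\delta)-5L>n^2$, so $f_s(X)=+1$. This is property 1, and the lemma is proved. ∎
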